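\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bu}{\mathbf{u}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the central limit theorem\\for the overlaps on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Contucci and Mingione showed that the rescaled overlaps of a mean-field spin glass on the Nishimori line are jointly Gaussian in the thermodynamic limit. We give a short proof based on one Gaussian interpolation formula. It treats any number of replicas at once and assumes no earlier result on the model.
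\end{abstract}

\section{Introduction}

When the order parameter of a mean-field model concentrates, its fluctuations are usually Gaussian away from criticality. This is classical for the Curie--Weiss magnetization \cite{EN}. For the overlaps of the Sherrington--Kirkpatrick (SK) model it was proved at high temperature by Guerra and Toninelli \cite{GT} and by Talagrand \cite{Tal}. Kusuoka and Nakajima \cite{KN} recently obtained it for a single overlap in the whole strict de Almeida--Thouless region.

On the Nishimori line \cite{Nis} the Gibbs measure is a Bayesian posterior. The mean-field example is the spiked Wigner model, where a signal $x^*$ is to be recovered from
\begin{equation}\label{channel}
y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+z_{ij},\qquad 1\le i<j\le N,
\end{equation}
with Gaussian noise $z$. Its limiting pressure is replica symmetric for every $\lambda$ \cite{LM}. El Alaoui, Krzakala and Jordan \cite{AKJ,AKJ2} proved that the overlap concentrates at the optimal rate and found its limiting variance. Building on this, Camilli, Contucci and Mingione \cite{CCM} proved a central limit theorem for the whole overlap array.

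The proof in \cite{CCM}, the only one we know, follows the plan of \cite{GT}. It takes as input the fourth moment bound of \cite[Theorem 7]{AKJ}, which itself requires an analysis of the Franz--Parisi potential, concentration of measure and a cavity argument. It then carries out three cavity computations for two replicas and three more for $n$ replicas. The resulting linear system is shown to be invertible only for generic parameters. The other values are reached by adding an external field and using continuity, and the covariance is identified from the two-replica case.

Our proof replaces all of this, including the input from \cite{AKJ}, by two estimates.
\begin{enumerate}
\item Deviations of order one of the overlap are exponentially rare. This follows from the Cauchy--Schwarz inequality and Kahane's comparison of fractional moments. It uses neither concentration of measure nor the convergence of the pressure.
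\item The rescaled overlaps satisfy an approximate Gaussian integration by parts formula. One cavity computation gives a linear relation that is solved by substitution, for every $n$ and with no exceptional parameters. A linear test function then gives the optimal variance bound, and an exponential one gives the theorem.
\end{enumerate}

The tools are classical. The interpolation formula and the comparison inequality are Kahane's \cite{Kah}. Interpolating two replicas at constrained overlap is an idea of Guerra and Talagrand \cite{Tal}, and non-integer moments of the SK partition function were studied in \cite{TalLD} and used to control the overlap in \cite{Pan}. The cavity path, and the absorption of a third moment into a second one, are Talagrand's \cite{Tal}. The path was adapted to this model in \cite{AKJ}, and the absorption step appears in the same form in \cite{KN}. Proving normality through integration by parts goes back to Stein \cite{Ste}. Our contribution is the short proof of the first estimate and the direct derivation of the second.

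Section \ref{sec:def} states the theorem. Section \ref{sec:tools} contains the interpolation formula and the first estimate, and Section \ref{sec:proof} the second estimate and the end of the proof. The Appendix, which the proof does not use, shows that the critical point must be excluded.

\section{Definitions and main result}\label{sec:def}

Let $P_X$ be a probability measure on $[-R,R]$, let $P=P_X^{\otimes N}$ and let $\lambda>0$. The disorder consists of $x^*\sim P$ and independent standard Gaussians $z_{ij}$. The Gibbs measure is proportional to $e^{-H_N(x)}dP(x)$, where
\begin{equation}\label{ham}
-H_N(x)=\sum_{i<j}\Big[\sqrt{\frac{\lambda}{N}}\,z_{ij}x_ix_j+\frac{\lambda}{N}x_ix_jx_i^*x_j^*-\frac{\lambda}{2N}x_i^2x_j^2\Big].
\end{equation}
We write $\langle\cdot\rangle$ for the average over independent samples $x^1,x^2,\dots$ from it (replicas), and $\nu=\E\langle\cdot\rangle$ for the quenched measure. The overlaps are $q_{ab}=x^a\cdot x^b/N$.

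The limit is described by the scalar observation $y=\sqrt r\,X+z$, with $X\sim P_X$ and $z\sim\mathcal N(0,1)$ independent. Let $m_r$ and $v_r$ be the conditional mean and variance of $X$ given $y$, and set
\[
\ell_r(y)=\int e^{\sqrt r\,yx-rx^2/2}\,dP_X(x),\qquad
\psi(r)=\E\log\ell_r(y)=\E\big[\ell_r(z)\log\ell_r(z)\big].
\]
The last equality holds because $\ell_r$ is the density of the law of $y$ with respect to that of $z$. The replica symmetric pressure is
\begin{equation}\label{RS}
p(\lambda)=\sup_{q\ge0}\Phi(q)=\sup_{r\ge0}\Big\{\psi(r)-\frac{r^2}{4\lambda}\Big\},\qquad
\Phi(q)=\psi(\lambda q)-\frac{\lambda q^2}{4}.
\end{equation}
It is the limit of the quenched pressure \cite{LM}, but we only use \eqref{RS} as a definition. The function $p$ is non-negative and non-decreasing. The reconstruction threshold is\footnote{This is the definition in \cite{AKJ2}. It is also the threshold described in \cite{CCM}, where the displayed formula has $\sup$ in place of $\inf$.}
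\[
\lambda_c=\sup\{\lambda>0:p(\lambda)=0\},\qquad \sup\emptyset=0 .
\]
When $p$ is differentiable at $\lambda$, the function $\Phi$ has a unique maximizer $\bar q$ (Lemma \ref{lem:scalar}). With $m=m_{\lambda\bar q}$ and $v=v_{\lambda\bar q}$, we then put
\[
\alpha=\E v^2,\qquad \beta=\E[vm^2],\qquad \gamma=\operatorname{Var}(m^2),\qquad \kappa=1-\lambda\alpha .
\]

\begin{theorem}\label{th:main}
Let $p$ be twice differentiable at $\lambda$. Assume that $\lambda<\lambda_c$, or that $\lambda>\lambda_c$ and $P_X$ is not symmetric about the origin. Then $\kappa>0$ and, for every $n\ge2$, the array
\[
\bxi=(\xi_{ab})_{1\le a<b\le n},\qquad \xi_{ab}=\sqrt N\,(q_{ab}-\bar q),
\]
converges in distribution under $\nu$ to $\mathcal N(0,\Sigma)$, where
\begin{equation}\label{Sigma}
\Sigma_{ab,cd}=\frac{\alpha}{\kappa}\,\one_{\{a,b\}=\{c,d\}}
+\frac{\beta}{\kappa(\kappa+\lambda\beta)}\,\big|\{a,b\}\cap\{c,d\}\big|
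+\frac1{\kappa^2}\Big(\gamma+\frac{4\lambda\beta^2}{\kappa+\lambda\beta}\Big).
\end{equation}
More precisely, $\nu(e^{i\bu\cdot\bxi})=e^{-\bu\cdot\Sigma\bu/2}+O(N^{-1/2})$ for every fixed $\bu$.
\end{theorem}

\begin{remark}
This is \cite[Theorem 1]{CCM}. The constants used there are $a_1=\alpha+2\beta+\gamma$, $a_2=\beta+\gamma$, $a_3=\gamma$, $1-\mu_1=\kappa$ and $1-\mu_2=\kappa+\lambda\beta$. The point $\lambda=\lambda_c$ is not mentioned in that statement, although the conclusions of \cite{CCM} exclude critical points. Nothing is lost by leaving it out: Proposition \ref{prop:crit} shows that if $p$ is differentiable at $\lambda_c$, then $\xi_{12}$ is not even tight there.
\end{remark}

Throughout, $C$ denotes a finite constant that does not depend on $N$ and may change from line to line.

\section{Methods and preliminary results}\label{sec:tools}

Let $\varphi$ be a continuous map from a compact set $\mathcal X$ to a Euclidean space, and let $g$ be a standard Gaussian vector in that space. Given a probability measure $P$ on $\mathcal X$, set
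\[
K(x,x')=\varphi(x)\cdot\varphi(x'),\qquad L(x)=e^{g\cdot\varphi(x)-K(x,x)/2},\qquad Z=\int L\,dP .
\]
Suppose that we observe $y=\varphi(x^*)+z$, with $x^*\sim P$ and standard Gaussian noise $z$. The posterior is $L\,dP/Z$ evaluated at $g=y$, and the law of $y$ has density $Z$ with respect to that of $g$. From now on $\langle\cdot\rangle$ refers to $L\,dP/Z$ as a function of $g$. The quenched average of a function $F$ of $k$ replicas is then
\begin{equation}\label{bayes}
\nu(F)=\E\big[Z\langle F\rangle\big]=\int F\;\E\big[Z^{1-k}L(x^1)\cdots L(x^k)\big]\,dP^{\otimes k}.
\end{equation}
This is how the Nishimori condition enters, and $x^*$ will not appear again.

The model \eqref{ham} corresponds to $\varphi(x)=(\sqrt{\lambda/N}\,x_ix_j)_{i<j}$. Its kernel satisfies, for every $\tau\in\R$,
\begin{equation}\label{square}
K(x,x')-\lambda\tau\,x\cdot x'=\frac{\lambda N}{2}\Big[\Big(\frac{x\cdot x'}{N}-\tau\Big)^2-\tau^2\Big]-\frac{\lambda}{2N}\sum_i(x_ix_i')^2\ \ge\ -\frac{\lambda N\tau^2}{2}-C .
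\end{equation}

\subsection{Properties of the interpolating measure}

Given two maps $\varphi_0,\varphi_1$ on $\mathcal X$, consider the map $(\sqrt t\,\varphi_1,\sqrt{1-t}\,\varphi_0)$ for $t\in[0,1]$. Denote the associated objects by $K_t,L_t,\nu_t$, and put $W=K_1-K_0$ and $W_{cd}=W(x^c,x^d)$.

\begin{lemma}\label{lem:interp}
Let $\pi_a$ be finitely many non-zero finite measures on $\mathcal X$, and let $Y_a=\int L_t\,d\pi_a$. Let $\Theta$ be a $C^2$ function which, with its first two derivatives, is bounded by a polynomial in the variables $Y_a^{\pm1}$. Then
\begin{equation}\label{kahane}
\frac{d}{dt}\E\,\Theta(Y)=\frac12\sum_{a,b}\E\Big[\partial_a\partial_b\Theta(Y)\iint W(x,x')L_t(x)L_t(x')\,d\pi_a(x)\,d\pi_b(x')\Big].
\end{equation}
In particular, if $W\ge-w$ for a constant $w$, then for $0<\theta<1$ and every finite measure $\pi$,
\begin{equation}\label{compare}
\E\Big(\int L_1\,d\pi\Big)^{\theta}\le e^{\theta(1-\theta)w/2}\;\E\Big(\int L_0\,d\pi\Big)^{\theta}.
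\end{equation}
Moreover, for every bounded function $F$ of $k$ replicas,
\begin{equation}\label{deriv}
\frac{d}{dt}\nu_t(F)=\sum_{c<d\le k}\nu_t\Big(F\,\big(W_{cd}-W_{c,k+1}-W_{d,k+1}+W_{k+1,k+2}\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $L_t(x)=e^{G_t(x)-K_t(x,x)/2}$. For $0<t<1$ the Gaussian field $G_t$ and its time derivative satisfy $\E[\dot G_t(x)G_t(x')]=W(x,x')/2$. The left side of \eqref{kahane} equals
\[
\sum_a\int\E\Big[\partial_a\Theta(Y)\,L_t(x)\Big(\dot G_t(x)-\tfrac12W(x,x)\Big)\Big]d\pi_a(x).
\]
Integrate $\dot G_t(x)$ by parts. The derivative of $L_t(x)$ cancels the term $-W(x,x)/2$, and the derivative of $\partial_a\Theta(Y)$ gives \eqref{kahane}. These steps are justified because $L_t^{\pm1}$ and $Y_a^{\pm1}$ grow at most exponentially in $|g|$. The formula extends to $t=0,1$ by continuity.

For $\Theta=Y^\theta$, formula \eqref{kahane} gives $\frac{d}{dt}\E Y^\theta\le\frac12\theta(1-\theta)w\,\E Y^\theta$, which proves \eqref{compare}.

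Finally take $\Theta=Y_0^{1-k}Y_1\cdots Y_k$, with $\pi_0=P$ and $\pi_a=\delta_{x^a}$. By \eqref{bayes},
\[
\frac{d}{dt}\nu_t(F)=\nu_t\Big(F\Big[\sum_{c<d\le k}W_{cd}-(k-1)\sum_{c\le k}W_{c,k+1}+\binom k2W_{k+1,k+2}\Big]\Big),
\]
which is \eqref{deriv}.
\end{proof}

\subsection{The scalar problem}

The next lemma is known \cite{LM,AKJ}. We include a proof for completeness.

\begin{lemma}\label{lem:scalar}
If $p$ is differentiable at $\lambda$, then $\Phi$ has a unique maximizer $\bar q$, and $\bar q=\E m^2$. Under the hypotheses of Theorem \ref{th:main} one has $\kappa>0$, and $\bar q=0$ if $\lambda<\lambda_c$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:interp} to a single spin, with $\varphi_0=0$ and $\varphi_1(x)=\sqrt{r_0}\,x$, so that $r=tr_0$. Formula \eqref{kahane} with $\Theta=Y\log Y$, followed by \eqref{deriv} with $F$ the product of two replicas, shows that $\psi\in C^2([0,\infty))$ and
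\[
2\psi'(r)=\E m_r^2,\qquad
2\psi''(r)=\E\big[(v_r+m_r^2)^2-2(v_r+m_r^2)m_r^2+m_r^4\big]=\E v_r^2 .
\]
As $\psi'$ is bounded, $\Phi$ attains its maximum. As $\Phi'(0)\ge0$, every maximizer $q$, even $q=0$, satisfies $\Phi'(q)=0$ and $\Phi''(q)\le0$. That is,
\begin{equation}\label{first}
q=\E m_{\lambda q}^2,\qquad \lambda\,\E v_{\lambda q}^2\le1 .
\end{equation}
The function $h(\mu,r)=p(\mu)-\psi(r)+r^2/(4\mu)$ is non-negative and vanishes at $(\lambda,\lambda q)$. Hence $\partial_\mu h=0$ there. This reads $p'(\lambda)=q^2/4$ and proves uniqueness.

If $\lambda<\lambda_c$, choose $\lambda'\in(\lambda,\lambda_c)$. Then $0$ is a maximizer at both $\lambda$ and $\lambda'$. So $\bar q=0$, and \eqref{first} at $\lambda'$ gives $\lambda'\alpha\le1$. Thus $\kappa>0$.

If $\lambda>\lambda_c$, then $p(\lambda)>0$ and so $\bar q>0$. Now $(\lambda,\lambda\bar q)$ is an interior minimum of $h$, where the Hessian is positive semidefinite. Its off-diagonal entry $-\bar q/(2\lambda)$ is not zero, so its diagonal entry $\partial_r^2h=\kappa/(2\lambda)$ is strictly positive.
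\end{proof}

\subsection{Overlap concentration}

\begin{lemma}\label{lem:conc}
Under the hypotheses of Theorem \ref{th:main}, for every $\delta>0$ the probability $\nu(|q_{12}-\bar q|\ge\delta)$ is exponentially small in $N$.
\end{lemma}

\begin{proof}
The overlap is bounded. By compactness it suffices to find, for each real $\tau\ne\bar q$, some $\eta>0$ such that $B=\{|q_{12}-\tau|<\eta\}$ has exponentially small probability. Let $0<s<1$. Since $\langle\one_B\rangle\le\langle\one_B\rangle^{(1+s)/4}$, formula \eqref{bayes} and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\nu(B)^2\le\E\big[Z^{1-s}\big]\;\E\Big[\big(Z^2\langle\one_B\rangle\big)^{(1+s)/2}\Big].
\end{equation}
We compare each factor with a model of independent spins.

For the first, use \eqref{compare} with $\varphi_1=\varphi$, $\varphi_0(x)=\sqrt{\lambda\bar q}\,x$ and $\pi=P$. By \eqref{square} we may take $w=\lambda N\bar q^2/2+C$, and $\int L_0\,d\pi=\prod_i\ell_{\lambda\bar q}(g_i)$.

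For the second, put $r=\lambda|\tau|$, and let $\sigma=1$ if $\tau\ge0$ and $\sigma=-1$ otherwise. Use \eqref{compare} on the space of pairs $(x,x')$, with
\[
\varphi_1=\varphi(x)+\varphi(x'),\qquad \varphi_0=\sqrt r\,(x+\sigma x'),\qquad d\pi=\one_B\,e^{K(x,x')}\,dP(x)\,dP(x').
\]
Then $\int L_1\,d\pi=Z^2\langle\one_B\rangle$. The kernel $W$ is a sum of four terms of the form \eqref{square}, with $\pm\tau$ in place of $\tau$, so we may take $w=2\lambda N\tau^2+C$. The cross term of $|\varphi_0|^2/2$ is $\lambda\tau\,x\cdot x'$, so the equality in \eqref{square}, used on $B$, gives
\[
\int L_0\,d\pi\le e^{\lambda N(\eta^2-\tau^2)/2}\prod_i\ell_r(g_i)\,\ell_r(\sigma g_i).
\]

Inserting the two comparisons in \eqref{CS}, we obtain $\nu(B)^2\le Ce^{N(\Lambda(s)+\lambda\eta^2/2)}$, where
\[
\Lambda(s)=\frac\lambda4\big[s(1-s)\bar q^2-s(1+s)\tau^2\big]+\log\E\big[\ell_{\lambda\bar q}(z)^{1-s}\big]+\log\E\Big[\big(\ell_r(z)\ell_r(\sigma z)\big)^{(1+s)/2}\Big].
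\]
It remains to check that the smooth function $\Lambda$ is negative for small $s>0$, since we can then take $\eta$ small. Recall that $\E\,\ell_r(z)=1$.

Suppose that $\tau<0$ and $P_X$ is not symmetric. Then $\ell_r$ is not even, by uniqueness of the Laplace transform. The strict Cauchy--Schwarz inequality gives $\Lambda(0)=\log\E\sqrt{\ell_r(z)\ell_r(-z)}<0$.

In all other cases $\ell_r(\sigma z)=\ell_r(z)$. Also $|\tau|\ne\bar q$, because for a symmetric prior the hypotheses force $\bar q=0$. Hence $\Lambda(0)=0$ and $\Lambda'(0)=\Phi(|\tau|)-\Phi(\bar q)<0$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

The following lemma contains the only cavity computation of the paper.

\begin{lemma}[Approximate integration by parts]\label{lem:stein}
Assume the hypotheses of Theorem \ref{th:main}, and let $j\in\{0,1\}$. Let $f:\R^{n(n-1)/2}\to\mathbb C$ be a $C^2$ function with $|f(y)|\le M(1+|y|^j)$ and with first and second derivatives bounded by $M$. Then, for $a<b\le n$,
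\begin{equation}\label{stein}
\Big|\nu\big(\xi_{ab}f(\bxi)\big)-\sum_{c<d\le n}\Sigma_{ab,cd}\,\nu\big(\partial_{cd}f(\bxi)\big)\Big|\le\frac{C}{\sqrt N}\Big(1+\nu\big(|\xi_{12}|^{j+2}\big)\Big),
\end{equation}
where $C$ depends only on $M,n,\lambda$ and $P_X$.
\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to an error bounded as in \eqref{stein}. For all distinct replica indices define the symmetric arrays
\[
\Gamma_{ab}=\nu\big(\xi_{ab}f(\bxi)\big),\qquad D_{ab}=\nu\big(\partial_{ab}f(\bxi)\big),
\]
with $D_{ab}=0$ if $a$ or $b$ exceeds $n$.

\medskip\noindent\emph{Step 1: decoupling the last spin.}
Put $\epsilon^a=x_N^a$ and $\xi^-_{ab}=\xi_{ab}-\epsilon^a\epsilon^b/\sqrt N$. Let $\varphi_1=\varphi$, and obtain $\varphi_0$ from $\varphi$ by replacing the coordinates that contain $x_N$ with the single coordinate $\sqrt{\lambda\bar q}\,x_N$. Then $\nu_1=\nu$ and
\begin{equation}\label{W}
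W_{cd}=\lambda\,\epsilon^c\epsilon^d\,\xi^-_{cd}/\sqrt N .
\end{equation}
Under $\nu_0$ the family $(\epsilon^a)$ is independent of the other spins, and consists of replicas of the scalar problem at $r=\lambda\bar q$. Fix $a\ne b$ and let $\Delta=\epsilon^a\epsilon^b-\bar q$. By Lemma \ref{lem:scalar}, $\nu_0(\Delta)=0$. For $c\ne d$,
\begin{equation}\label{A}
A_{cd}:=\nu_0(\Delta\,\epsilon^c\epsilon^d)=\alpha\,\one_{\{a,b\}=\{c,d\}}+\beta\,\big|\{a,b\}\cap\{c,d\}\big|+\gamma .
\end{equation}
Indeed, $\nu_0(\epsilon^a\epsilon^b\epsilon^c\epsilon^d)$ equals $\E(v+m^2)^2$, $\E[(v+m^2)m^2]$ or $\E m^4$ when the two pairs share two, one or no indices.

Since $|W|\le C$, formula \eqref{deriv} and Gronwall's lemma give $\nu_t(F)\le C\nu(F)$ for $F\ge0$. Now let $F$ be a function of a fixed number of replicas with $|F|\le C(1+\max_{c<d}|\xi_{cd}|^{j+1})$. By \eqref{deriv}, \eqref{W} and symmetry among replicas, $|\frac{d}{dt}\nu_t(F)|\le CN^{-1/2}(1+\nu_t(|\xi_{12}|^{j+2}))$. For such $F$, therefore,
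\begin{equation}\label{transfer}
\nu_t(F)\simeq\nu_0(F)\simeq\nu(F),\qquad\text{uniformly in }t\in[0,1].
\end{equation}

\medskip\noindent\emph{Step 2: the cavity relation.}
Let $k=n+2$ and $a,b\le k$. By symmetry among sites and Taylor's formula,
\[
\Gamma_{ab}=\sqrt N\,\nu\big(\Delta\,f(\bxi)\big)\simeq\sqrt N\,\nu\big(\Delta\,f(\bxi^-)\big)+\sum_{c<d\le n}\nu\big(\Delta\,\epsilon^c\epsilon^d\,\partial_{cd}f(\bxi^-)\big).
\]
In each term of the sum we pass to $\nu_0$ by \eqref{transfer}, factor out the last spin, return to $\nu$ and replace $\bxi^-$ by $\bxi$. The term is thus $\simeq A_{cd}D_{cd}$. The same steps give
\[
\sqrt N\,\nu_t\big(\Delta\,f(\bxi^-)\,W_{cd}\big)=\lambda\,\nu_t\big(\Delta\,\epsilon^c\epsilon^d\,\xi_{cd}^-f(\bxi^-)\big)\simeq\lambda A_{cd}\Gamma_{cd}.
\]
As $\nu_0(\Delta\,f(\bxi^-))=0$, integrating \eqref{deriv} over $t\in[0,1]$ yields
\begin{multline}\label{cavity}
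\Gamma_{ab}\simeq\sum_{c<d\le k}\Big[A_{cd}D_{cd}+\lambda\big(A_{cd}\Gamma_{cd}-A_{c,k+1}\Gamma_{c,k+1}\\
-A_{d,k+1}\Gamma_{d,k+1}+A_{k+1,k+2}\Gamma_{k+1,k+2}\big)\Big].
\end{multline}
Replicas with index above $n$ are interchangeable, so we denote any such index by $\circ$. Thus $\Gamma_{a\circ}=\Gamma_{a,n+1}$ for $a\le n$, and $\Gamma_{\circ\circ}=\Gamma_{n+1,n+2}$. Insert \eqref{A} in \eqref{cavity} and collect the coefficients of $\alpha$, $\beta$ and $\gamma$. The coefficient of $\alpha$ is $D_{ab}+\lambda\Gamma_{ab}$, and we get
\begin{equation}\label{linear}
\kappa\,\Gamma_{ab}\simeq\alpha D_{ab}+\beta(U_a+U_b)+\gamma V,
\end{equation}
where
\begin{align*}
U_a&=\sum_{c\le n,\ c\ne a}\big[D_{ac}+\lambda(\Gamma_{ac}-\Gamma_{a\circ})\big],\\
V&=\sum_{c<d\le n}\big[D_{cd}+\lambda(\Gamma_{cd}-\Gamma_{c\circ}-\Gamma_{d\circ}+\Gamma_{\circ\circ})\big].
\end{align*}
These sums stop at $n$ because the terms with a summation index above $n$ vanish. Since $k=n+2$, relation \eqref{linear} holds also when one or both of $a,b$ are $\circ$.

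\medskip\noindent\emph{Step 3: substitution.}
Let $D_a=\sum_{c\ne a}D_{ac}$ and $D=\sum_{c<d}D_{cd}$, so that $D_\circ=0$ and $\sum_{a\le n}D_a=2D$. Relation \eqref{linear} implies
\[
\kappa(\Gamma_{ac}-\Gamma_{a\circ})\simeq\alpha D_{ac}+\beta(U_c-U_\circ),\qquad
\kappa(\Gamma_{cd}-\Gamma_{c\circ}-\Gamma_{d\circ}+\Gamma_{\circ\circ})\simeq\alpha D_{cd}.
\]
Substitute these in the definitions of $U_a$ and $V$, and use $\kappa+\lambda\alpha=1$:
\[
\kappa U_a\simeq D_a+\lambda\beta\sum_{c\le n,\ c\ne a}(U_c-U_\circ),\qquad \kappa V\simeq D .
\]
Subtract the relation for $U_\circ$ from the one for $U_a$, and then put the result back into the relation for $U_\circ$. Since $\kappa>0$ and $\beta\ge0$, we find
\[
U_a-U_\circ\simeq\frac{D_a}{\kappa+\lambda\beta},\qquad
U_\circ\simeq\frac{2\lambda\beta D}{\kappa(\kappa+\lambda\beta)},\qquad V\simeq\frac D\kappa .
\]
Therefore \eqref{linear} becomes
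\[
\kappa\,\Gamma_{ab}\simeq\alpha D_{ab}+\frac{\beta}{\kappa+\lambda\beta}(D_a+D_b)+\frac1\kappa\Big(\gamma+\frac{4\lambda\beta^2}{\kappa+\lambda\beta}\Big)D
=\kappa\sum_{c<d\le n}\Sigma_{ab,cd}D_{cd}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
First apply Lemma \ref{lem:stein} to $f(\bxi)=\xi_{12}$, with $j=1$. For every $\delta>0$,
\[
\nu(\xi_{12}^2)\le C+C\,\nu\big(\xi_{12}^2\,|q_{12}-\bar q|\big)\le C+C\delta\,\nu(\xi_{12}^2)+CN\,\nu\big(|q_{12}-\bar q|\ge\delta\big),
\]
with $C$ independent of $\delta$. Choose $\delta=1/(2C)$. By Lemma \ref{lem:conc}, $\nu(\xi_{12}^2)$ is bounded uniformly in $N$. For $j=0$ the right side of \eqref{stein} is therefore $O(N^{-1/2})$.

Now fix $\bu$ and apply the lemma to $f(\bxi)=e^{is\bu\cdot\bxi}$, with $j=0$. The function $\phi_N(s)=\nu(e^{is\bu\cdot\bxi})$ satisfies
\[
\phi_N'(s)=-s\,(\bu\cdot\Sigma\bu)\,\phi_N(s)+O(N^{-1/2}),\qquad\text{uniformly in }s\in[0,1].
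\]
Multiplying by $e^{s^2\bu\cdot\Sigma\bu/2}$ and integrating gives $\phi_N(1)=e^{-\bu\cdot\Sigma\bu/2}+O(N^{-1/2})$. L\'evy's continuity theorem completes the proof.
\end{proof}

\section{Conclusions and perspectives}

The proof separates the roles of the hypotheses. Uniqueness of the maximizer of $\Phi$ fixes the modulus of the overlap, and asymmetry of the prior fixes its sign. Non-degeneracy of the maximum, which is the inequality $\kappa>0$, makes the cavity relation solvable for every number of replicas.

Lemma \ref{lem:interp} holds for any Gaussian channel with bounded features, so the same scheme may be useful for vector spins and for tensor models. The argument does not give the scale of the fluctuations at $\lambda_c$. For the critical SK model this scale was recently found by Du and Huang \cite{DH}.

\appendix
\section{The critical point}

\begin{proposition}\label{prop:crit}
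Suppose that $0<\lambda_c<\infty$ and that $p$ is differentiable at $\lambda_c$. Then, at $\lambda=\lambda_c$, one has $\nu(|\xi_{12}|\le M)\to0$ for every $M$.
\end{proposition}

\begin{proof}
By continuity $p(\lambda_c)=0$. By Lemma \ref{lem:scalar}, $\bar q=0$ is the only maximizer at $\lambda_c$, and $\psi'(0)=0$. Hence $\rho(r)=4\psi(r)/r^2<1/\lambda_c$ for all $r>0$. On the other hand, \eqref{RS} and the definition of $\lambda_c$ give $\sup\rho=1/\lambda_c$. Since $\rho$ vanishes at infinity, $1/\lambda_c=\rho(0+)=2\psi''(0)=\alpha$. For $\lambda<\lambda_c$ we have the same $\alpha$ and $\beta=\gamma=0$, so by Theorem \ref{th:main} the limit law of $\xi_{12}$ is $\mathcal N(0,(\lambda_c-\lambda)^{-1})$.

Let $B=\{|\xi_{12}|\le M\}$, and indicate the value of $\lambda$ by a superscript. Apply \eqref{compare} to pairs, with $\theta=1/2$ and
\[
\varphi_1=\varphi^{\lambda_c}(x)+\varphi^{\lambda_c}(x'),\qquad
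\varphi_0=\varphi^{\lambda}(x)+\varphi^{\lambda}(x'),\qquad
d\pi=\one_B\,e^{K^{\lambda_c}(x,x')}\,dP(x)\,dP(x').
\]
By \eqref{square} with $\tau=0$, we have $W\ge-C$ everywhere and $K^{\lambda_c}-K^\lambda\le\lambda_cM^2/2$ on $B$. Using Jensen's inequality in the last step,
\[
\nu^{\lambda_c}(B)\le\E^{\lambda_c}\big[Z\langle\one_B\rangle^{1/2}\big]\le C_M\,\E^{\lambda}\big[Z\langle\one_B\rangle^{1/2}\big]\le C_M\,\nu^\lambda(B)^{1/2},
\]
with $C_M$ independent of $N$ and of $\lambda<\lambda_c$. Let $N\to\infty$ and then $\lambda\uparrow\lambda_c$.
\end{proof}

\end{document}
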